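# Implicit Variational Learning in Deterministic Straight-Through Training with Latent Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with binary weights are commonly trained by taking the signs of real latent weights and passing the gradient straight through the sign. Shekhovtsov (2021) found that BayesBiNN, designed as a variational Bayesian method, in effect runs this deterministic scheme with a decay of the latent weights. He left open which problem the scheme solves and why the decay helps. We answer both questions for convex losses with isotropic Gaussian gradient noise. Up to a vanishing fraction of bits, the iterates are samples from the factorized distribution that minimizes the expected loss plus an explicit regularizer. The Gaussian isoperimetric function takes the place of entropy, and the decay and the noise set the temperature. This holds once the temperature exceeds the diagonal of the Hessian, a threshold that is sharp up to logarithms. As a consequence, there are problems with $N$ examples on which long training has excess risk $O(N^{-1/2})$ with decay and constant excess risk without it. For wide deep networks we prove approximate stationarity for the same regularizer.

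## 1 Introduction

Binary weights make neural networks cheap to store and evaluate, but they cannot be trained by ordinary gradient descent. One approach replaces each weight by a Bernoulli variable and optimizes the expected loss [21]. Another keeps a real latent weight, uses its sign in the forward pass and applies the straight-through (ST) gradient. Deterministic BinaryConnect [5] is of the second kind. Such methods work well, although they come with no objective function.

BayesBiNN [16] was derived as a method of the first kind. Shekhovtsov [20, Proposition 7] showed that its implementation reduces to
$$w:=\operatorname{sign}(\bar\lambda),\qquad \bar\lambda:=(1-\alpha)\bar\lambda-\alpha\nabla f(w).\tag{1}$$
This is also the Bop optimizer [11] with zero threshold. Since (1) samples nothing and does not involve the size of the data set, he concluded that it solves no variational problem. He suggested that the decay may cause the good generalization of the method, and posed the mechanism as an open problem.

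Existing theory does not settle this. The error floor in [13] is proportional to the spacing of the quantization grid. Eamaz [8] obtains a floor quadratic in the spacing, which is still not small for two levels. The dual averaging analysis of [7] needs a Lipschitz quantizer for its error to vanish, and with the sign quantizer a fixed point need not exist [2]. Recovery of planted weights is known for a Gaussian model [12]. Latent weight decay has been interpreted as a gradient filter [17], without identifying an objective.

Two established ideas suggest an answer. For real weights, gradient noise can act as a temperature [14]. In online learning, perturbing accumulated gradients is equivalent to regularization [1], and the perturbation can be a random walk [6]. However, the online arguments need the gradients to be independent of the current perturbation. In (1) the accumulated noise persists for about $1/\alpha$ steps, and every gradient computed in that time reacts to it through a discontinuous function.

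**Contribution.** We control this feedback and identify the problem solved by (1). For convex losses, Theorem 1 couples the iterates to samples from its global solution. The only curvature assumption is on the diagonal of the Hessian, and the estimate is uniform as $\alpha\to0$ and as the training time grows. Theorem 2 shows that the decay can decide whether the method generalizes. The main tools are an entropy balance for ST training and an inequality for the local maxima of a convex function on the cube. Proposition 3 treats wide deep networks.

**Outline.** Section 2 fixes the setting. We then study deterministic ST under general noise (Section 3), the variational problem of BayesBiNN (Section 4) and deep networks (Section 5). The corresponding proofs are in Appendices A to C. Section 6 summarizes the results and their limits.

## 2 Background

Put $x=\bar\lambda/\alpha$ and $\beta=1-\alpha$. With stochastic gradients, (1) becomes
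$$w_t=\operatorname{sign}(x_t)\in\{-1,1\}^n,\qquad x_{t+1}=\beta x_t-\nabla f_t(w_t).\tag{2}$$
We allow $0\le\alpha\le\frac12$. The case $\alpha=0$ is BinaryConnect without clipping. The losses $f_t$ are i.i.d. random $C^2$ functions on $\mathbb R^n$ with finite mean $f$. For a density $p$, let $J(p)=\int (p')^2/p$ be its Fisher information. We use the following assumptions, with $a,\sigma>0$ and $\kappa\ge1$.

- **(A1) Curvature.** Each $f_t$ is convex and $\partial_{ii}f_t\le a$ for all $i$.
- **(A2) Gradient size.** $\mathbb E\max_{w\in\{-1,1\}^n}|\partial_if_t(w)|^2\le\kappa\sigma^2$ for all $i$.
- **(A3) Individual noise.** The loss $f_t$ is determined by independent variables $\zeta_t=(\omega_t,z_{t,1},\dots,z_{t,n})$. Each $z_{t,i}$ has an absolutely continuous density $p$ on $\mathbb R$, positive exactly on an open interval, with $J(p)\le1$. For every vertex $w$, the quantity $\partial_if_t(w)-\sigma z_{t,i}$ is nondecreasing in $z_{t,i}$ when the other variables are fixed.

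The main special case is the *Gaussian model*
$$f_t(w)=\ell_t(w)+\sigma\langle z_t,w\rangle,\qquad z_t\sim\mathcal N(0,I).$$
Here $\ell_t$ is a minibatch loss, independent of $z_t$, with $|\partial_i\ell_t|\le G$ on $[-1,1]^n$. The Gaussian term can be read as a model of gradient noise or as noise added on purpose. This model satisfies (A2) and (A3) with $\kappa=(1+G/\sigma)^2$.

The initialization is $x_0\sim\mathcal N(0,s^2I)$ with $s\ge\sigma$, independent of the losses. The output $\hat w$ is the iterate $w_t$ at a uniformly random time $t\in\{0,\dots,T-1\}$. We write $\operatorname{Bin}(\mu)$ for the factorized distribution on $\{-1,1\}^n$ with mean $\mu$, and put $L=\log(2n)$. Except in Section 5 and Appendix C, the letter $C$ denotes absolute constants.

If $\partial_{ii}F\le a$ and $\eta$ has independent centered coordinates, then adding the coordinates one at a time gives
$$\mathbb EF(u+\eta)\le F(u)+\tfrac a2\,\mathbb E\|\eta\|^2.\tag{3}$$
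In particular, under (A1),
$$f(\mu)\le\mathbb E_{w\sim\operatorname{Bin}(\mu)}f(w)\le f(\mu)+na/2.\tag{4}$$

## 3 Deterministic Straight-Through

Deterministic ST can fail when many latent weights gather near zero and flip together. Such gathering lowers the differential entropy $\mathsf h(x_t)$, so we account for all changes of this entropy:
$$I(\zeta_t;x_{t+1})=\mathsf h(x_{t+1})-\mathsf h(x_t)+n\log\tfrac1\beta+H(w_t\mid x_{t+1},\zeta_t).\tag{5}$$
The left side is the entropy supplied by the noise. The last two terms are the entropy removed by the decay and by the failure of a step to be invertible. The latter is a folding entropy in the sense of Ruelle [18].

To invert a step, one must solve $w=\operatorname{sign}\nabla F(w)$ for $F(u)=f_t(u)+\langle x_{t+1},u\rangle$. This is the first-order condition for a local *maximum* of a convex function on the cube. There can be exponentially many solutions. We show that their entropy is controlled by the diagonal curvature.

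**Lemma 1.** *Let $F$ be convex and $C^2$ on $\mathbb R^n$, with $\partial_{ii}F\le a$. Let $W$ be a random vertex such that $X=\nabla F(W)$ satisfies $W_iX_i\ge0$ for all $i$. Then*
$$H(W)\le CL\sum_i\mathbb E\Big[\frac{a}{a+|X_i|}\,\mathbf 1\{|X_i|\le2an\}\Big].$$

Proof in Appendix A. Roughly, if the latent weights have density $\rho$ near zero, a step removes entropy $\alpha+aL^2\rho$ per weight, while the noise supplies $\sigma^2\rho^2$. Hence $\rho$ cannot stay large. To state this precisely, let $\rho_{t,i}$ be the density of $x_{t,i}$ and put
$$\Gamma=\sqrt\alpha+\frac{aL^2}{\sigma}+\sqrt{\frac{\log(2\kappa T)}{T}}.$$

**Proposition 1.** *Under (A1)–(A3), the average of $\|\rho_{t,i}\|_\infty$ over $t<T$ and $i\le n$ is at most $C\Gamma/\sigma$. In the Gaussian model, the average of $J(\rho_{t,i})$ is at most $C\Gamma^2/\sigma^2$.*

**Proposition 2.** *Under (A1)–(A3),*
$$\mathbb Ef(\hat w)-\min_{[-1,1]^n}f\le C\kappa n\sigma\Gamma+\frac{ns}{T}.$$

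Proofs in Appendix A. The long-run error is thus $O(\kappa naL^2+\kappa n\sigma\sqrt\alpha)$. A term of order $na$ is unavoidable, as $f=\frac a2\|w\|^2$ shows. Section 4 identifies the second term as regularization.

**Example 1.** The assumptions can hold with no noise added to the gradient. Take the single-example logistic loss $\log(1+e^{-yM\langle d,w\rangle/n})$, with $y=\pm1$ and jittered inputs $d=d^0+\gamma z'\in[-1,1]^n$. Let the $z'_i$ be independent with density $\pi^{-1}\cos^2(z/2)$ on $(-\pi,\pi)$, which has $J=1$.

Put $z=-yz'$. For $n\ge2M$, the derivative of $\partial_if_t$ in $z_i$ is at least $\sigma=\gamma M/(2n(1+e^M))$. We can take $a=M^2/(4n^2)$, and $\kappa$ depends only on $M$ and $\gamma$. For fixed $M$ and $\gamma$, the long-run excess loss is therefore $O(n^{-1}\log^2(2n)+\sqrt\alpha)$.

**Example 2.** Noise shared by all weights is not enough. Let $\bar w=\frac1n\sum_iw_i$ and $f_t(w)=\frac12\bar w^2+Z_t\bar w$, with $Z_t$ standard normal, and let $\alpha>0$. Then $x_{t,i}-x_{t,1}=\beta^t(x_{0,i}-x_{0,1})\to0$, while $x_{t,1}$ has density at most $n$ given $x_0$. All signs agree with probability tending to one. So $\mathbb Ef(w_t)\to\frac12$, although $\min f=0$ and $na=1/n$.

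## 4 BayesBiNN

### 4.1 The Variational Problem

Consider the Gaussian model with $\alpha>0$ and set
$$s=\frac{\sigma}{\sqrt{1-\beta^2}},\qquad \tau=\alpha s=\sigma\sqrt{\frac{\alpha}{2-\alpha}}.\tag{6}$$
Thus $s$ is the stationary standard deviation of the accumulated noise. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi=2\Phi-1$. Define
$$\mathcal F(\mu)=\mathbb E_{w\sim\operatorname{Bin}(\mu)}f(w)+\tau\,\Omega(\mu),\qquad \Omega(\mu)=-2\sum_i\varphi\big(\psi^{-1}(\mu_i)\big),\tag{7}$$
extended continuously to $[-1,1]^n$. The term $\varphi(\psi^{-1}(\mu_i))$ is the Gaussian isoperimetric function of $\mathbb P(w_i=1)$. We have $\nabla\Omega=\psi^{-1}$ and $-n\le\Omega\le0$. Since $\psi'\le1$, the function $\Omega$ is 1-strongly convex.

**Theorem 1.** *Assume (A1) and the Gaussian model with (6). Suppose that $\tau\ge aL^2$ and*
$$\varepsilon:=\frac a\tau+\frac{G^2}{\sigma^2}+\alpha+\frac{\log(2T)}{\alpha T}\le1 .$$
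*Let $\mu^*$ be a global minimizer of $\mathcal F$. Then:*

*(i) Both $\mathcal F(\mathbb E\hat w)$ and $\mathbb Ef(\hat w)+\tau\Omega(\mathbb E\hat w)$ are within $Cn\tau\varepsilon^{1/10}$ of $\mathcal F(\mu^*)$.*

*(ii) The output $\hat w$ can be coupled with a sample $w^*\sim\operatorname{Bin}(\mu^*)$ so that*
$$\frac1n\sum_i\mathbb P(\hat w_i\ne w^*_i)\le C\varepsilon^{1/30}.$$

Proof in Appendix B. The regularizer has size $n\tau$, so the error in (i) is of lower order. Part (ii) concerns the joint law of all weights. The condition $G\ll\sigma$ says that a single stochastic gradient is mostly noise in each coordinate. The largest Hessian eigenvalue may be as large as $na$, far above $\tau$, so the weights may interact strongly.

Variational Bayesian learning with $N$ examples and a uniform prior has the stationarity condition $\mu=\tanh(-Ng)$, where $g=\nabla_\mu\mathbb E_{\operatorname{Bin}(\mu)}f$. The condition for (7) is $\mu=\psi(-g/\tau)$. By the usual probit approximation $\psi(\theta)\approx\tanh(0.85\,\theta)$, the number $0.85/\tau$ plays the role of $N$. This agrees with the finding of [20] that the true $N$ drops out. A variational distribution is nevertheless present, and the accumulated gradient noise draws the samples from it.

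**Example 3.** The lower bound on $\tau$ is necessary up to logarithms. Let $\ell_t(w)=\frac a2\sum_i(w_i^2-w_i)$ and $\tau=a/12$. On vertices the loss is affine, so $\mu_i^*=\psi(6)>0.99$.

Take $\alpha$ small, so that $G=3a/2\le\sigma$, and let $\alpha T\ge1$. Since $x_{t,i}(w_{t,i}-\frac12)\ge0$, we have $\mathbb Ex_{t+1,i}^2\le\beta^2\mathbb Ex_{t,i}^2+2\sigma^2$, and hence $\mathbb Ex_{t,i}^2\le2s^2$. Averaging (2) over time gives
$$a\,|\mathbb E\hat w_i-\tfrac12|\le\sqrt2\,s(\alpha+1/T)\le3\tau.$$
Thus $\mathbb E\hat w_i\le3/4$, however small the last three terms of $\varepsilon$ are.

### 4.2 Generalization

Suppose the training set consists of $N$ i.i.d. examples. Assume that the loss of each example satisfies (A1) and has partial derivatives bounded by $G$ on the cube. Minibatches are drawn uniformly from the training set. Let $\mathcal R$ be the population risk, and let $\mathcal E=\mathbb E\mathcal R(\hat w)-\min_{[-1,1]^n}\mathcal R$, where the expectation includes the training set.

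**Theorem 2.** *(i) Under the assumptions of Theorem 1 with $\tau=G/\sqrt N$,*
$$\mathcal E\le nG\Big(\frac3{\sqrt N}+C\varepsilon^{1/30}\Big).$$

*(ii) For every $N\ge10$ there is a sequence of such problems with $n\to\infty$, $G=2/n$ and $a=O(n^{-2})$ on which the iteration with $\alpha=0$ and any $s\ge\sigma\ge G$ satisfies*
$$\liminf_{n\to\infty}\ \liminf_{T\to\infty}\ \mathcal E\ge\tfrac18 .$$

Proof in Appendix B. On the problems in (ii), take $\sigma=n^{-1/2}$ and choose $\alpha$ so that $\tau=G/\sqrt N$. Then $\varepsilon\to0$, and the limiting excess risk is at most $6/\sqrt N$. With the same data and the same noise, removing the decay leaves an excess risk of at least $1/8$. The bound with decay needs no early stopping.

## 5 Deep Networks

The same regularizer appears without convexity. Consider $D$ layers of width $m$ in the mean-field normalization,
$$y^0\in[-1,1]^m,\qquad y^l=\phi\big(b^l+W^ly^{l-1}/m\big),\qquad \operatorname{out}(w,y^0)=\langle c,y^D\rangle/m .$$
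The trained weights are $w=(W^1,\dots,W^D)$, so $n=Dm^2$. The biases $b^l$ and the vector $c\in[-1,1]^m$ are fixed. Assume that $|\phi|\le1$, and that $\phi$ and the loss on the output have bounded first and second derivatives. Let $f$ be the average loss over any data set.

We run the Gaussian model with $\ell_t=f$, the parameters (6), and $\tau=\tau_0/n$ for a constant $\tau_0>0$. Define
$$\theta_t=-\frac\alpha\tau\sum_{k<t}\beta^{t-1-k}\,\nabla f(w_k),\qquad \mu_t=\psi(\theta_t).\tag{8}$$

**Proposition 3.** *There are $C,\alpha_0>0$, depending only on $D$, $\tau_0$ and the derivative bounds, such that the following hold for $0<\alpha\le\alpha_0$.*

*(i) $\mathcal F$ and $f+\tau\Omega$ differ by at most $Cm^{-1/2}$ on the cube.*

*(ii) For every $t$, $\ \mathbb E\sup_{y^0}|\operatorname{out}(w_t,y^0)-\operatorname{out}(\mu_t,y^0)|\le Cm^{-1/4}$.*

*(iii) The means $\mu_t$ are approximately stationary:*
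$$\frac1T\sum_{t<T}\frac{\mathbb E\|\nabla(f+\tau\Omega)(\mu_t)\|^2}{n\tau^2}\le C\Big(m^{-1/4}+\frac1{\alpha T}\Big).$$

Proof in Appendix C.

## 6 Conclusion

We studied the iteration to which BayesBiNN reduces.

- For deterministic ST, an entropy balance keeps the latent weights from gathering at zero. It requires individual noise for each weight, which input jitter can supply.
- For convex losses with Gaussian gradient noise, the iteration with decay approximately samples from the solution of (7). Its temperature is about $\sigma\sqrt{\alpha/2}$, and the resulting regularization can prevent overfitting.
- For wide deep networks, the iteration finds approximately stationary points of the loss with the same regularizer.

These results answer the question of [20] within a model of the noise. The identification of the regularizer assumes dominant isotropic Gaussian noise; for noise that depends on the weights we prove only Propositions 1 and 2. Clipping, batch normalization and binary activations are not covered. The exponents in Theorem 1 are not optimized, and we have not tested how much of the improvement reported in [16] comes from this mechanism.

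# Appendix

## A Deterministic Straight-Through

### Proof of Lemma 1

We reveal $W$ through noisy observations and add up the information they carry, as in stochastic localization [9, 10]. Here the precision of each observation is adapted to the current estimate of $|X_i|$.

*Reduction.* Freeze and remove the coordinates of $W$ that are almost surely constant. If none remain, there is nothing to prove. Convexity gives $|\partial_{ij}F|\le a$. If two possible values $w,w'$ differ exactly on a set $S$, then for $i\in S$
$$|\partial_iF(w)|+|\partial_iF(w')|=|\partial_iF(w)-\partial_iF(w')|\le2a|S|.$$
Hence every remaining coordinate satisfies $|X_i|\le2an$ almost surely. Since $|S|/(1+2|S|)\ge\frac13$, we also have
$$K:=\sum_i\mathbb E\frac a{a+|X_i|}\ge\frac13 .$$
It suffices to prove $H(W)\le CKL$.

*Observations.* Put $\nu=1/(an^2)$. Given $\mathcal Y_k=(Y_1,\dots,Y_k)$, define
$$e_{k,i}=\mathbb E\big[|X_i|\,\big|\,\mathcal Y_k\big],\qquad r_{k,i}=a+e_{k,i},\qquad Y_{k+1,i}=W_i+\frac{Z_{k+1,i}}{\sqrt{\nu r_{k,i}}},$$
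with fresh standard normal variables $Z_{k+1,i}$. By Jensen's inequality,
$$\sum_i\mathbb E\,[a/r_{k,i}]\le K.\tag{9}$$

*Step 1: posterior covariances.* Let $(W',X')$ be a conditionally independent copy of $(W,X)$ given $\mathcal Y_k$, and put
$$Q_k=\sum_i\mathbb E\operatorname{Cov}(X_i,W_i\mid\mathcal Y_k)=\mathbb E\langle X',W'-W\rangle .$$
Then $Q_0\le4an^2=4/\nu$.

For $k\ge1$, write $U=\frac1k\sum_{j\le k}Y_j=W+M$. Given $W$, the vector $M$ is a sum of martingale differences, so $\mathbb E\langle X,U-W\rangle=0$. The triples $(W,X,U)$ and $(W',X',U)$ have the same law. Therefore $\mathbb E\langle X',U-W'\rangle=0$, and $Q_k=\mathbb E\langle X',M\rangle$.

By convexity, $F(W+2M)\ge F(W')+\langle X',W+2M-W'\rangle$. Taking expectations gives the first inequality in
$$Q_k\le\mathbb EF(W+2M)-\mathbb EF(W)\le\frac{2a}{k^2}\sum_{j<k}\sum_i\mathbb E\frac1{\nu r_{j,i}}\le\frac{2K}{\nu k}.\tag{10}$$
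The second applies (3) conditionally to each of the $k$ increments of $2M$. The third is (9).

*Step 2: information per observation.* Condition on $\mathcal Y_k$, and drop the indices of $e_{k,i}$ and $r_{k,i}$. Let $\pi_\pm$ be the probabilities of $W_i=\pm1$, and let $e_\pm$ be the means of $|X_i|$ on these events. The variance of $W_i$ is $v=4\pi_+\pi_-$. Since $X_i=W_i|X_i|$,
$$\operatorname{Cov}(X_i,W_i\mid\mathcal Y_k)=2\pi_+\pi_-(e_++e_-)\ge\tfrac12ve .$$
Also $r\le2e+a^2/r$ and $v\le1$, so $rv\le4\operatorname{Cov}(X_i,W_i\mid\mathcal Y_k)+a^2/r$. The capacity bound for parallel Gaussian channels and (9) give
$$I(W;Y_{k+1}\mid\mathcal Y_k)\le\frac\nu2\sum_i\mathbb E\big[r_{k,i}\operatorname{Var}(W_i\mid\mathcal Y_k)\big]\le2\nu Q_k+\frac K{2n^2}.$$
Take $k_*=\lceil4n^2L\rceil$ and sum over $k<k_*$. By (10) and $K\ge\frac13$,
$$I(W;\mathcal Y_{k_*})\le8+4K(1+\log k_*)+\frac{k_*K}{2n^2}\le CKL.$$

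*Step 3: remaining entropy.* Let $k=k_*$. Since $r_{j,i}\ge a$, each $M_i$ is sub-Gaussian given $W$, with variance proxy $1/(\nu ak_*)\le1/(4L)$. Hence $\mathbb P(\operatorname{sign}U_i\ne W_i)\le e^{-2L}=(2n)^{-2}$. The binary entropy of a probability $\pi$ is at most $2\sqrt\pi$, so $H(W\mid\mathcal Y_{k_*})\le1\le3K$. Adding this to Step 2 proves the lemma. ∎

### Proof of Proposition 1

For $t\ge1$ put $\iota_{t,i}=I(z_{t-1,i};x_{t,i})$.

*Step 1: information bounds the density.* Fix all randomness except $z=z_{t-1,i}$. By (A3), $x=x_{t,i}$ decreases in $z$ at rate at least $\sigma$. Up to a null set, the event $\{x\le b\}$ is therefore $\{z\ge z_b\}$, for a threshold $z_b$ in the closed support of $p$ that is $1/\sigma$-Lipschitz in $b$. The conditional density of $x$ at $b$ is thus at most $p(z_b)/\sigma$.

Let $S=-p'/p$ and $P_b(z)=\mathbb P(x\le b\mid z)$. We have $p(z_b)=\int_{z_b}^\infty Sp$, as well as $\mathbb ES(z)=0$ and $\mathbb ES(z)^2\le1$. Averaging over the fixed randomness, for almost every $b$,
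$$\sigma\rho_{t,i}(b)\le\mathbb E[S(z)P_b(z)]\le\sqrt{\operatorname{Var}P_b(z)}\le\sqrt{\iota_{t,i}/2}.\tag{11}$$
The last step uses Pinsker's inequality and data processing.

In the Gaussian model, $x+\sigma z$ is independent of $z$, so $\mathbb E[z\mid x]=\sigma\rho_{t,i}'(x)/\rho_{t,i}(x)$. The KL divergence of any distribution from $\mathcal N(0,1)$ is at least half its squared mean. Applied to the law of $z$ given $x$, this yields
$$\sigma^2J(\rho_{t,i})\le2\iota_{t,i}.\tag{12}$$

*Step 2: the balance.* Given $\zeta_t$, the map $x_t\mapsto x_{t+1}$ acts on each orthant as a scaling by $\beta$ followed by a translation. Since $\zeta_t$ is independent of $x_t$,
$$\mathsf h(x_{t+1}\mid w_t,\zeta_t)=\mathsf h(x_t\mid w_t)+n\log\beta=\mathsf h(x_t)-H(w_t)+n\log\beta .$$
Adding $I(w_t;x_{t+1}\mid\zeta_t)=H(w_t)-H(w_t\mid x_{t+1},\zeta_t)$ gives
$$\mathsf h(x_{t+1}\mid\zeta_t)=\mathsf h(x_t)+n\log\beta-H(w_t\mid x_{t+1},\zeta_t).$$
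This is (5). All entropies are finite by induction, because the second moments are finite. The $z_{t,i}$ are independent, so the left side of (5) is at least $\sum_i\iota_{t+1,i}$.

Condition on $(x_{t+1},\zeta_t)$ and apply Lemma 1 to $F(u)=f_t(u)+\langle x_{t+1},u\rangle$, for which $\nabla F(w_t)=\beta x_t$. Taking expectations and integrating against the density of $\beta x_{t,i}$ gives
$$H(w_t\mid x_{t+1},\zeta_t)\le CL\cdot\frac{2a\log(1+2n)}\beta\sum_i\|\rho_{t,i}\|_\infty\le CaL^2\sum_i\|\rho_{t,i}\|_\infty .$$

*Step 3: summation.* By (A2), $(\mathbb Ex_{T,i}^2)^{1/2}\le s+T\sqrt\kappa\,\sigma$. The Gaussian maximizes entropy for a given second moment, so $\mathsf h(x_T)-\mathsf h(x_0)\le n\log(2\kappa T)$.

Let $\bar\iota$ be the average of $\iota_{t,i}$ over $1\le t\le T$ and all $i$. By (11) and $\|\rho_{0,i}\|_\infty\le1/\sigma$, the average of $\|\rho_{t,i}\|_\infty$ over $t<T$ and all $i$ is at most $(\sqrt{\bar\iota}+1/T)/\sigma$. Summing (5) gives
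$$\bar\iota\le\frac{\log(2\kappa T)}T+2\alpha+\frac{CaL^2}\sigma\Big(\sqrt{\bar\iota}+\frac1T\Big).$$
Hence $\bar\iota\le C\Gamma^2$. Both claims follow from (11), (12) and $J(\rho_{0,i})\le\sigma^{-2}$. ∎

### Proof of Proposition 2

Fix $u\in[-1,1]^n$. We use the dual averaging potential $V(x)=\|x\|_1-\langle u,x\rangle\ge0$; compare [7, 8]. By (2),
$$\langle\nabla f_t(w_t),w_t-u\rangle=\beta V(x_t)-V(x_{t+1})+R_t,$$
where
$$R_t=\|x_{t+1}\|_1-\langle w_t,x_{t+1}\rangle=2\sum_i\big(w_{t,i}\,\partial_if_t(w_t)-\beta|x_{t,i}|\big)_+ .\tag{13}$$
Let a hat denote evaluation at the random output time. Telescoping, with $\mathbb EV(x_0)\le ns$, gives
$$\mathbb E\langle\nabla f(\hat w),\hat w-u\rangle+\alpha\,\mathbb EV(\hat x)\le\mathbb E\hat R+\frac{ns}T.\tag{14}$$

The variable $D_i=\max_w|\partial_if_t(w)|$ is independent of $x_t$, and $\int(D_i-\beta|x|)_+\,dx=D_i^2/\beta$. By (A2), $\mathbb ER_t\le4\kappa\sigma^2\sum_i\|\rho_{t,i}\|_\infty$. Proposition 1 now gives
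$$\mathbb E\hat R\le C\kappa n\sigma\Gamma.\tag{15}$$
The claim follows from (14), (15) and the convexity of $f$. ∎

## B BayesBiNN

We use the contraction inequality in the following form [15]. Let $\epsilon_i$ be independent uniform signs. If $|A_i(v)-A_i(v')|\le\Lambda|v_i-v_i'|$ on a set $\mathcal V\subset\mathbb R^n$, then for any function $c$,
$$\mathbb E\sup_{v\in\mathcal V}\Big[c(v)+\sum_i\epsilon_iA_i(v)\Big]\le\mathbb E\sup_{v\in\mathcal V}\big[c(v)+\Lambda\langle\epsilon,v\rangle\big].\tag{16}$$
For a function $h$ on $\mathbb R$, write $\bar h(\theta)=\mathbb Eh(\theta+Z)$ with $Z$ standard normal. We will use the 1-Lipschitz functions
$$\operatorname{tent}_r(y)=(r-|y|)_+,\qquad \operatorname{clip}_r(y)=\max(-r,\min(r,y)).$$
They satisfy $|r\operatorname{sign}(y)-\operatorname{clip}_r(y)|\le\operatorname{tent}_r(y)$.

### Proof of Theorem 1

The plan is to evaluate the terms $\mathbb E\hat R$ and $\alpha\mathbb EV(\hat x)$ of (14) to leading order. Put $\delta=\varepsilon^{1/10}$. The assumptions give
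$$\kappa\le4,\qquad\Gamma\le C\sqrt\alpha,\qquad\sigma\Gamma\le C\tau,\qquad ns/T\le Cn\tau\varepsilon .$$

Write $x_t/s=\theta_t+\xi_t+e_t$, where $\theta_t$ is defined in (8), $\xi_0=x_0/s$, $e_0=0$, and
$$\xi_{t+1}=\beta\xi_t-\sigma z_t/s,\qquad e_{t+1}=\beta e_t-\big(\nabla\ell_t(w_t)-\nabla f(w_t)\big)/s .$$
By (6), $\xi_t\sim\mathcal N(0,I)$ for every $t$. The vector $e_t$ is a weighted sum of martingale differences, so $\mathbb Ee_{t,i}^2\le G^2/\sigma^2\le\varepsilon$. Below, $\theta,\xi,e$ denote the values at the output time, and $X=\hat x/s$, $\mu=\psi(\theta)$.

*Step 1: decoupling.* We claim that, for all 1-Lipschitz functions $h_1,\dots,h_n$,
$$\Big|\mathbb E\sum_i\big[h_i(X_i)-\bar h_i(\theta_i)\big]\Big|\le Cn\sqrt\varepsilon .\tag{17}$$

Let $u^0$ minimize $f$ on the cube and put $g^0=\nabla f(u^0)$. Define $B(y)=f(u^0+y)-f(u^0)-\langle g^0,y\rangle\ge0$. Its convex conjugate satisfies $B^*\ge0$ and $B^*(0)=0$. For a vertex $w$ we have $\langle g^0,w-u^0\rangle\ge0$, so
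$$B^*(\nabla f(w)-g^0)=\langle\nabla f(w)-g^0,w-u^0\rangle-B(w-u^0)\le\langle\nabla f(w),w-u^0\rangle .$$
Put $v_t=\sum_{k<t}\alpha\beta^{t-1-k}(\nabla f(w_k)-g^0)$. The coefficients sum to at most one, both over $k$ and over $t$. Convexity of $B^*$, (14) and (15) therefore give
$$\mathbb EB^*(\hat v)\le Cn\tau.\tag{18}$$

Fix $t$. Then $\theta_t=\Theta(v_t)$, where $\Theta(v)=-((1-\beta^t)g^0+v)/\tau$. For $\lambda>0$, take suprema over the convex hull of $0$ and the vectors $\nabla f(w)-g^0$. Symmetrization, (16) and (3) give
$$\begin{aligned}
&\mathbb E\sup_v\Big\{\sum_i\big[h_i(\Theta_i(v)+\xi_{t,i})-\bar h_i(\Theta_i(v))\big]-2\lambda B^*(v)\Big\}\\
&\quad\le2\,\mathbb E\sup_v\Big\{\sum_i\epsilon_ih_i(\Theta_i(v)+\xi_{t,i})-\lambda B^*(v)\Big\}\\
&\quad\le2\,\mathbb E\sup_v\big\{\langle\epsilon,v\rangle/\tau-\lambda B^*(v)\big\}
\le2\lambda\,\mathbb EB\Big(\frac\epsilon{\lambda\tau}\Big)\le\frac{na}{\lambda\tau^2}.
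\end{aligned}$$
Because of the supremum, we may substitute $v=v_t$, however it depends on $\xi_t$. Average over $t$, use (18), and choose $\lambda=\sqrt{a/\tau^3}$. The resulting bound is $Cn\sqrt{a/\tau}$. Including $e$ adds at most $n\sqrt\varepsilon$. Replacing $h_i$ by $-h_i$ completes the proof of (17).

*Step 2: the cost of sign changes.* Let $q$ be the density of $X_i$ for a uniformly random $i$. Fisher information is convex, so Proposition 1 gives $J(q)\le Cs^2\Gamma^2/\sigma^2\le C$. By the Cauchy–Schwarz inequality,
$$\|q\|_\infty\le\sqrt{J(q)}\le C,\qquad|q(y)-q(0)|\le\sqrt{J(q)\,\|q\|_\infty|y|}\le C\sqrt{|y|}.\tag{19}$$
Apply (17) with $h_i=\operatorname{tent}_r$, whose integral is $r^2$. With $r=\varepsilon^{1/5}$, (19) and the Lipschitz continuity of $\varphi$ give
$$\Big|q(0)-\frac1n\sum_i\mathbb E\varphi(\theta_i)\Big|\le C\Big(\sqrt r+\frac{\sqrt\varepsilon}{r^2}\Big)\le C\delta .$$

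Given $x_t$, the product $w_{t,i}z_{t,i}$ is standard normal. Put $A=(G+\sigma Z)_+$. By (13) and (19),
$$\mathbb E\hat R\le2n\,\mathbb E\int(A-\beta s|y|)_+\,q(y)\,dy\le\frac{2n}{\beta s}\,\mathbb E\Big[A^2\big(q(0)+C\sqrt{A/s}\big)\Big].$$
Here $\mathbb EA^2\le\sigma^2(\frac12+3\sqrt\varepsilon)$ and $\mathbb EA^{5/2}\le C\sigma^{5/2}$. Also $\sigma^2/s=(2-\alpha)\tau$ and $\sigma/s\le\sqrt{2\alpha}$. Hence
$$\mathbb E\hat R\le2\tau\sum_i\mathbb E\varphi(\theta_i)+Cn\tau\delta.\tag{20}$$

*Step 3: the variational inequality.* For a real number $b$, we have $\mathbb E|b+Z|=b\psi(b)+2\varphi(b)$. Applying (17) to $h_i(y)=(|y|-u_iy)/2$ yields
$$\alpha\,\mathbb EV(\hat x)\ge\tau\,\mathbb E\langle\theta,\mu-u\rangle+2\tau\sum_i\mathbb E\varphi(\theta_i)-Cn\tau\delta .$$
Insert this and (20) in (14). The terms with $\varphi$ cancel, and convexity of $f$ leaves
$$\mathbb Ef(\hat w)-f(u)+\tau\,\mathbb E\langle\theta,\mu-u\rangle\le Cn\tau\delta .$$
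Now $\theta=\nabla\Omega(\mu)$, and $\Omega$ is 1-strongly convex. Taking $u=\mu^*$ and using (4), we obtain
$$\mathbb Ef(\hat w)+\tau\,\mathbb E\Omega(\mu)+\frac\tau2\,\mathbb E\|\mu-\mu^*\|^2\le\mathcal F(\mu^*)+Cn\tau\delta.\tag{21}$$

*Step 4: proof of (i).* Apply (17) to $h_i=\pm\operatorname{clip}_r$, with the sign of $\mathbb E\hat w_i-\mathbb E\mu_i$. The densities $q$ and $\varphi$ are bounded, so with $r=\varepsilon^{1/4}$,
$$\|\mathbb E\hat w-\mathbb E\mu\|_1\le Cn(r+\sqrt\varepsilon/r)\le Cn\varepsilon^{1/4}.$$
Each summand of $\Omega$ is $\frac12$-Hölder, because $\int_{-1}^1(\psi^{-1})^2=2$. Together with Jensen's inequality, this gives
$$\mathbb E\Omega(\mu)\ge\Omega(\mathbb E\mu)\ge\Omega(\mathbb E\hat w)-Cn\delta.$$
By Jensen's inequality and (4), we also have $\mathbb Ef(\hat w)+\tau\Omega(\mathbb E\hat w)\ge\mathcal F(\mathbb E\hat w)-na/2$. Since $\mathcal F(\mathbb E\hat w)\ge\mathcal F(\mu^*)$ and $na\le n\tau\delta$, inequality (21) proves (i). It also proves
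$$\mathbb E\|\mu-\mu^*\|^2\le Cn\delta.\tag{22}$$

*Step 5: proof of (ii).* The variables $U_i=\psi(-\xi_i)$ are independent and uniform on $[-1,1]$. Thus $w^*=\operatorname{sign}(\mu^*-U)$ has law $\operatorname{Bin}(\mu^*)$, while $\hat w=\operatorname{sign}(\psi(\theta+e)-U)$.

If $\hat w_i\ne w_i^*$, then $|U_i-\mu_i^*|\le\Delta_i$, where $\Delta_i=|\mu_i-\mu_i^*|+|e_i|$. For any $r>0$, this event has probability at most $r+\mathbb E\Delta_i^2/r^2$. By (22), the average of $\mathbb E\Delta_i^2$ over $i$ is at most $C\delta$. Take $r=\delta^{1/3}$. ∎

### Proof of Theorem 2

*(i)* Here $f$ is the empirical risk. Let $\mu^\circ$ minimize the $\tau$-strongly convex function $f+\tau\Omega$. Each loss is $\sqrt nG$-Lipschitz on the cube.

Suppose that replacing one example moves $\mu^\circ$ by a distance $d$. Adding the two strong convexity inequalities gives $\tau d^2\le2\sqrt nGd/N$. The loss on any example therefore changes by at most $2nG^2/(\tau N)$. By exchangeability, this also bounds the expected generalization gap [3]. Since $-n\le\Omega\le0$,
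$$\mathbb E\mathcal R(\mu^\circ)-\min\mathcal R\le n\tau+\frac{2nG^2}{\tau N}=\frac{3nG}{\sqrt N}.$$

By (4) and strong convexity, $\|\mu^*-\mu^\circ\|^2\le na/\tau$. Passing from $\mu^\circ$ to $\mu^*$ thus costs at most $nG\sqrt\varepsilon$. Passing to $w^*\sim\operatorname{Bin}(\mu^*)$ costs at most $na/2\le nG\varepsilon$. Passing to $\hat w$ costs at most $CnG\varepsilon^{1/30}$, by Theorem 1(ii).

*(ii)* We adapt the unobserved coordinate construction of [19]. Let $k=2^N$ and let $n$ be a multiple of $k$. Choose orthogonal vectors $h_1,\dots,h_k\in\{-1,1\}^n$ by repeating the columns of a Hadamard matrix, and put $v_j(w)=\langle h_j,w\rangle/n$. An example is a uniformly random subset $A\subset\{1,\dots,k\}$, with loss
$$\ell(w;A)=\frac1b\log\Big(1+\sum_{j\in A}e^{bv_j(w)}\Big)-\frac1{Nk}\sum_{j=1}^kv_j(w).$$
Set $\gamma=1/(20Nk)$ and $b=\log(k+1)/\gamma$. The loss is convex, with $|\partial_i\ell|\le2/n$ and $\partial_{ii}\ell\le b/n^2$. Its first term exceeds $\max(0,\max_{j\in A}v_j)$ by an amount between $0$ and $\gamma$.

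With probability $(1-1/k)^{k-1}\ge1/e$, exactly one index $j_0$ lies in none of the $N$ training examples. Fix such a sample. Then $f(h_{j_0})\le\gamma-1/(Nk)$. For any $w$, put $c=\max(0,\max_{j\ne j_0}v_j(w))$. Every $j\ne j_0$ occurs in some example, so
$$f(w)\ge\frac cN-\frac{(k-1)c}{Nk}-\frac{v_{j_0}(w)}{Nk}\ge-\frac{v_{j_0}(w)}{Nk}.$$
Proposition 2 with $\alpha=0$ and $\kappa\le4$ gives $\limsup_T\mathbb Ef(\hat w)\le f(h_{j_0})+CbL^2/n$. In the stated limit, therefore, $\mathbb Ev_{j_0}(\hat w)\ge19/20$.

On the cube, $\mathcal R(w)\ge\frac12v_{j_0}(w)-1/N$, whereas $\min\mathcal R\le\mathcal R(0)\le\gamma$. For all other samples the excess risk is nonnegative. The limit inferior of $\mathcal E$ is thus at least $e^{-1}(\frac{19}{40}-\frac1{10}-\gamma)>\frac18$. ∎

## C Deep Networks

### Proof of Proposition 3

The gradients of these networks lie in a set of low complexity, a property familiar from mean-field theory [4]. Let $\mathcal K\subset\mathbb R^n$ be the product over layers of the convex hull of the matrices $pq^\top$ with $p,q\in\{-1,1\}^m$. Define the cut norm $\|M\|_\square=\frac1n\sup_{k\in\mathcal K}\langle k,M\rangle$.

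The set $\mathcal K$ has at most $4^{Dm}$ extreme points, all of them sign vectors. If $\eta$ has independent centered coordinates bounded by 2, Hoeffding's inequality and the sub-Gaussian maximal inequality give
$$\mathbb E\|\eta\|_\square\le Cm^{-1/2}.\tag{23}$$

*Step 1: regularity.* For one example, the gradient in $W^l$ is $\delta^l(y^{l-1})^\top/m^2$, where
$$\delta^D=\ell'\,c\odot\phi',\qquad\delta^l=\phi'\odot(W^{l+1})^\top\delta^{l+1}/m .$$
Here $\ell'$ is the derivative of the loss in the output, and $\phi'$ is evaluated at the preactivations of the layer.

For weights in the cube, $W^l/m$ and its transpose do not expand the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. For a perturbation $M$ of the weights and $y\in[-1,1]^m$,
$$\|M^ly/m\|_1\le Dm\|M\|_\square,\qquad\|M^ly/m\|_2\le\|M\|_2/\sqrt m,$$
and the same holds for transposes. Forward and backward induction over the layers shows that the entries of $y^l$ and $\delta^l$ are bounded by $C$. It also shows that these vectors change by at most $Cm\|M\|_\square$ in $\ell_1$ and by at most $C\|M\|_2/\sqrt m$ in $\ell_2$.

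Consequently, the output and $f$ are $C$-Lipschitz in $\|\cdot\|_\square$, and for $u,v$ in the cube,
$$n\nabla f(u)\in C\mathcal K,\qquad\|\nabla f(u)-\nabla f(v)\|_1\le C\|u-v\|_\square,\qquad\|\nabla f(u)-\nabla f(v)\|_2\le\frac Cn\|u-v\|_2.\tag{24}$$
The Lipschitz bound for $f$ and (23) prove (i).

*Step 2: decoupling.* As in Appendix B, $w_t=\operatorname{sign}(\theta_t+\xi_t)$ with $\xi_t\sim\mathcal N(0,I)$. By (8) and (24), $\theta_t\in C\mathcal K$ for every $t$. For a 1-Lipschitz function $h$ and an extreme point $k$ of $\mathcal K$, put
$$S_k=\sup_{\theta\in C\mathcal K}\frac1n\sum_ik_i\big[h(\theta_i+\xi_{t,i})-\bar h(\theta_i)\big].$$
Symmetrization, (16) and (23) give $\mathbb ES_k\le Cm^{-1/2}$. Each $S_k$ is an $n^{-1/2}$-Lipschitz function of $\xi_t$. Gaussian concentration and the maximal inequality therefore give $\mathbb E\max_kS_k\le Cm^{-1/2}$.

Apply this to $\operatorname{clip}_r$, and to $\operatorname{tent}_r$ with the all-ones vector $k$. The Gaussian average of $\operatorname{tent}_r$ is at most $r^2$, so
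$$\mathbb E\|w_t-\mu_t\|_\square\le C\Big(r+\frac1{r\sqrt m}\Big)\le Cm^{-1/4}\tag{25}$$
for $r=m^{-1/4}$. This proves (ii).

*Step 3: descent.* Put $g_t=\nabla(f+\tau\Omega)(\mu_t)/\tau$ and $d_t=(\nabla f(w_t)-\nabla f(\mu_t))/\tau$. Then (8) reads
$$\theta_{t+1}=\theta_t-\alpha(g_t+d_t).$$
The entries of $\theta_t$, $g_t$ and $d_t$ are bounded by $C$. By (24) and (25), $\mathbb E\|d_t\|_2^2\le C\,\mathbb E\|d_t\|_1\le Cnm^{-1/4}$.

Let $P(\theta)=(f+\tau\Omega)(\psi(\theta))/\tau$, so that $\nabla P(\theta_t)=\psi'(\theta_t)\odot g_t$. On the convex set $C\mathcal K$, the gradient of $P$ is $C$-Lipschitz by (24), and $\psi'$ is at least a constant $c_0>0$. For sufficiently small $\alpha_0$, it follows that
$$P(\theta_{t+1})\le P(\theta_t)-\tfrac12c_0\alpha\|g_t\|_2^2+C\alpha\|d_t\|_2^2 .$$
The oscillation of $P$ is at most $Cn$. Taking expectations and summing over $t<T$ proves (iii). ∎
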